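# Equitable consistency without convexity: sharp trade-off bounds for inequality measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Location patterns are often ranked by the mean distance plus a multiple $\alpha$ of a translation invariant inequality measure. Such a criterion should never favor an equitably dominated pattern. Ogryczak (2009) gave a sufficient condition for this consistency, assuming the measure to be convex and positively homogeneous. We remove both assumptions, for any finite set of weighted clients. A consistent coefficient $\alpha>0$ exists if and only if the measure obeys the weak principle of transfers and has a finite contraction rate $K$, a quantity that generalizes the bound by the maximum upper semideviation. For positively homogeneous measures the first condition implies the second. With $m$ equally weighted clients, the largest consistent coefficient of such a measure lies between $1/((m-1)^2K)$ and $1/K$. Two forms of transfer sensitivity raise the factor $1/(m-1)^2$ to $1/(m-1)$ and $2/m$. All three factors are best possible, and we determine them for arbitrary weights. Under positional transfer sensitivity, every positively homogeneous measure bounded by the Gini mean difference is consistent with $\alpha=1$, whatever the number of clients.

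**Keywords** Location · Multiple criteria · Equity · Inequality measures · Principle of transfers · Schur-convexity

## 1 Introduction

A planner who locates public facilities wants distances that are both short and evenly distributed. The second goal is usually expressed by an inequality measure, and many such measures are in use (Marsh and Schilling 1994). Minimizing one of them may reward a solution for serving some clients worse (Erkut 1993), even when the mean distance is kept as a second criterion, as in the model of Mandell (1991). Equitable dominance (Kostreva and Ogryczak 1999; Eichfelder et al. 2026) excludes this by combining the Pareto principle with the Pigou–Dalton principle of transfers. It is therefore important to know for which measures $\varrho$ and coefficients $\alpha$ the criterion $\mu+\alpha\varrho$, where $\mu$ is the mean outcome, agrees with that dominance.

Ogryczak (2009) proved that it does when $\varrho$ is impartial, convex and positively homogeneous and $\alpha\varrho$ does not exceed the maximum upper semideviation $\Delta$. In risk theory the same bound characterizes the convex, positively homogeneous deviation measures that give coherent risk measures (Rockafellar et al. 2006). Grechuk et al. (2012) and Han et al. (2024) extended this to nonlinear combinations of the mean and the deviation, keeping the deviation convex and homogeneous. The fairness framework of Tsang and Shehadeh (2022) makes the same two assumptions.

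Convexity is not among the axioms of equity, and it can be lost when measures are combined by a minimum, a median or a geometric mean. Less is known in that case. Mao and Wang (2020) and Castagnoli et al. (2022) represent consistent and star-shaped risk measures as lower envelopes of convex ones, but this does not supply a coefficient for a given measure. Amiel and Cowell (2003) relate monotonicity of a welfare function to the slope of its equity-efficiency trade-off. Righi and Moresco (2022, Theorem 12(ii) of the arXiv version) state that the bound by $\Delta$ remains sufficient for monotonicity of the criterion for all star-shaped deviation measures. Example 1 below contradicts that statement.

We determine what remains true without convexity, for translation invariant measures on a finite set of clients. Theorem 1 characterizes the measures that admit a consistent coefficient, with no assumption of convexity, homogeneity or continuity. It bounds the largest coefficient from both sides and contains the consistency theorems of Ogryczak (2009) as the case where the upper bound is attained. In particular, the weak principle of transfers alone makes every positively homogeneous measure consistent for an explicit $\alpha>0$. Theorem 2 shows that our lower bounds are optimal for every vector of client weights.

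Section 2 sets up the model. Section 3 introduces three transfer principles and proves the comparison of outcome vectors on which our results rest. The consistency theorems, their sharpness and their consequences for location models are in Sect. 4.

## 2 Outcomes and inequality measures

There are $m\ge2$ clients with weights $0<v_1\le\dots\le v_m$ that sum to 1. A location pattern produces an outcome vector $\mathbf y\in R^m$, and smaller outcomes are better. We write $E$ for the weighted average over clients, $\mathbf e_i$ for the unit vectors and $\mathbf e=(1,\dots,1)$. Let

$$\mu(\mathbf y)=E\,\mathbf y,\qquad \Delta(\mathbf y)=\max_i y_i-\mu(\mathbf y),\qquad b(\mathbf y)=\mu(\mathbf y)-\min_i y_i .$$

Clients with the largest outcome are called worst-off, and those with the smallest outcome best-off. The total weight of the best-off clients is $p(\mathbf y)$. The standard deviation is $\sigma(\mathbf y)$, and $D(\mathbf y)=\frac12\sum_{i,j}v_iv_j|y_i-y_j|$ is the Gini mean difference.

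An *inequality measure* is a function $\varrho:R^m\to[0,\infty)$ that vanishes exactly on constant vectors and satisfies $\varrho(\mathbf y+a\mathbf e)=\varrho(\mathbf y)$ for all real $a$. Nothing else is assumed unless stated.

Let $q_{\mathbf y}$ be the nonincreasing quantile function of $\mathbf y$ on $(0,1)$, and put

$$F_{\mathbf y}(\beta)=\int_0^\beta q_{\mathbf y}(s)\,ds,\qquad L_{\mathbf y}(\beta)=F_{\mathbf y}(\beta)-\beta\mu(\mathbf y).$$

Both curves are concave. The centered Lorenz curve $L_{\mathbf y}$ vanishes at 0 and 1, and it is positive in between when $\mathbf y$ is nonconstant. Also $L_{t\mathbf y+a\mathbf e}=tL_{\mathbf y}$ for $t\ge0$. If client $i$ is worst-off, then

$$L_{\mathbf y}(\beta)\le\min\{\Delta(\mathbf y)\beta,\ b(\mathbf y)(1-\beta)\},\tag{1}$$

with $L_{\mathbf y}$ equal to the first term on $[0,v_i]$ and to the second on $[1-p(\mathbf y),1]$. Integration by parts in $D(\mathbf y)=\int_0^12(1-\beta)(q_{\mathbf y}(\beta)-\mu(\mathbf y))\,d\beta$ gives

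$$D(\mathbf y)=2\int_0^1L_{\mathbf y}(\beta)\,d\beta.\tag{2}$$

Weak equitable dominance $\mathbf y\preceq_e\mathbf w$ means $F_{\mathbf y}\le F_{\mathbf w}$. It is strict, written $\mathbf y\prec_e\mathbf w$, if also $F_{\mathbf y}\ne F_{\mathbf w}$. The weak relation holds if and only if $E\varphi(\mathbf y)\le E\varphi(\mathbf w)$ for all convex nondecreasing $\varphi$ (Ogryczak 2009, Theorem 2). It follows from $\mathbf y\le\mathbf w$, and it implies $\mu(\mathbf y)\le\mu(\mathbf w)$.

A measure $\varrho$ is *$\alpha$-consistent*, for $\alpha>0$, if

$$\mathbf y\preceq_e\mathbf w\quad\Rightarrow\quad\mu(\mathbf y)+\alpha\varrho(\mathbf y)\le\mu(\mathbf w)+\alpha\varrho(\mathbf w).\tag{3}$$

The consistency is *strong* if strict dominance gives a strict inequality. The coefficients satisfying (3) form an interval $(0,\alpha^*(\varrho)]$, and we put $\alpha^*(\varrho)=0$ if there are none. If $0<\alpha<\alpha^*(\varrho)$, a location pattern minimizing $\mu+\alpha\varrho$ can be equitably dominated only by one with the same $\mu$ and $\varrho$. Under strong consistency it is not dominated at all.

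*Example 1* Take three equally weighted clients and $\varrho=\min\{\Delta,b\}$. This measure is impartial, positively homogeneous and bounded by $\Delta$, and no equitable transfer increases it. Two locations give the following values.

| Outcomes | $\mu$ | $\varrho$ | $\mu+\alpha\varrho$ |
|---|---|---|---|
| $(9,3,0)$ | 4 | 4 | $4+4\alpha$ |
| $(9,3,3)$ | 5 | 2 | $5+2\alpha$ |

The second location is Pareto dominated, yet it is preferred for every $\alpha>1/2$. So convexity cannot simply be deleted from Ogryczak's theorem. After a change of sign of the outcomes, $\varrho$ is a lower range dominated star-shaped deviation measure. The case $\alpha=1$ is thus the counterexample announced in Sect. 1.

## 3 Transfer principles and contraction of outcomes

We compare the inequality of two vectors, regardless of their means, by three relations:

- $\mathbf y\sqsubseteq_1\mathbf w$ if $L_{\mathbf y}\le L_{\mathbf w}$;
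- $\mathbf y\sqsubseteq_2\mathbf w$ if $\int_0^\beta L_{\mathbf y}\le\int_0^\beta L_{\mathbf w}$ for all $\beta\in[0,1]$;
- $\mathbf y\sqsubseteq_3\mathbf w$ if $E(\mathbf y-\mu(\mathbf y)-s)_+^2\le E(\mathbf w-\mu(\mathbf w)-s)_+^2$ for all real $s$.

**Definition 1** *The class $\mathcal P_k$, $k=1,2,3$, consists of the inequality measures for which $\mathbf y\sqsubseteq_k\mathbf w$ implies $\varrho(\mathbf y)\le\varrho(\mathbf w)$. A measure in $\mathcal P_1$ is strict if $\varrho(\mathbf y)<\varrho(\mathbf w)$ whenever $\mathbf y\sqsubseteq_1\mathbf w$ and $L_{\mathbf y}\neq L_{\mathbf w}$.*

For equal weights, membership in $\mathcal P_1$ is Schur-convexity, that is, impartiality together with the weak principle of transfers (Marshall and Olkin 1979). The other two classes give at least as much importance to transfers among worse-off clients as to transfers among better-off ones. Class $\mathcal P_2$ is the dominance form of positional transfer sensitivity (Mehran 1976; Zoli 1999; Aaberge 2009). Class $\mathcal P_3$ is that of the principle of diminishing transfers (Kolm 1976; Shorrocks and Foster 1987).

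Since $\sqsubseteq_1$ implies $\sqsubseteq_2$ and $\sqsubseteq_3$, both classes lie in $\mathcal P_1$. All three are closed under positive scaling and under finite maxima and minima. We have $D\in\mathcal P_2$ by (2), and $\sigma\in\mathcal P_3$ by taking $s$ below all centered outcomes. The measure $\Delta$ lies in all three classes: take $\beta$ small in $\sqsubseteq_2$, and $s=\Delta(\mathbf w)$ in $\sqsubseteq_3$.

Each class has its own benchmark, defined for nonconstant $\mathbf y$ by

$$B_1=\frac{p\,b}{1-p},\qquad B_2=\frac{D}{1-p},\qquad B_3=\frac{\sigma^2}{b}.\tag{4}$$

The next lemma takes the place of convexity. It says that a dominated vector is at least as unequal as a suitably contracted copy of the dominating one.

**Lemma 1** *Let $\mathbf y\preceq_e\mathbf w$ with $\mathbf y$ nonconstant, and let $d=\mu(\mathbf w)-\mu(\mathbf y)$. If $d<B_k(\mathbf y)$, then*

$$\Big(1-\frac d{B_k(\mathbf y)}\Big)\mathbf y\ \sqsubseteq_k\ \mathbf w .$$

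*Proof* The quantities $p,b,B_k$ refer to $\mathbf y$. Define

$$\ell(\beta)=\min\Big\{\beta,\ \frac{(1-p)(1-\beta)}p\Big\},\tag{5}$$

whose two pieces meet at $\beta=1-p$. We first show that

$$L_{\mathbf w}\ge L_{\mathbf y}-d\,\ell .\tag{6}$$

On $[0,1-p]$ this is the inequality $F_{\mathbf w}\ge F_{\mathbf y}$. On $[1-p,1]$ the right side is affine, the left side is concave, and the inequality holds at both ends. This proves (6).

The ratio $L_{\mathbf y}/\ell$ is nonincreasing on $(0,1-p]$ by concavity. By (1) it equals $B_1$ on $[1-p,1)$.

*Case $k=1$.* We have $\ell\le L_{\mathbf y}/B_1$, so (6) gives $L_{\mathbf w}\ge(1-d/B_1)L_{\mathbf y}$.

*Case $k=2$.* The quotient $\int_0^\beta L_{\mathbf y}\big/\int_0^\beta\ell$ is a weighted average of a nonincreasing function over $(0,\beta)$. It is therefore smallest at $\beta=1$. There it equals $B_2$, by (2) and $\int_0^1\ell=(1-p)/2$. Integrating (6) gives $\int_0^\beta L_{\mathbf w}\ge(1-d/B_2)\int_0^\beta L_{\mathbf y}$.

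*Case $k=3$.* Put $\tau=d/B_3$, $c=\mu(\mathbf y)+B_3$ and $\mathbf z=(1-\tau)\mathbf y+\tau c\,\mathbf e$. Then $\mathbf z$ is a translate of $(1-\tau)\mathbf y$, and $\mu(\mathbf z)=\mu(\mathbf w)$. It suffices to prove $E\varphi_s(\mathbf z)\le E\varphi_s(\mathbf w)$ for all $s$, where $\varphi_s(x)=(x-s)_+^2$. Let $y_0$ and $z_0$ be the smallest entries of $\mathbf y$ and $\mathbf z$.

Suppose $s\ge z_0$. Then $s'=(s-\tau c)/(1-\tau)\ge y_0$. The tangent inequality for $\varphi_s$ at $\mathbf z$ gives

$$E\varphi_s(\mathbf y)-E\varphi_s(\mathbf z)\ge2\tau(1-\tau)\,E[(\mathbf y-s')_+(\mathbf y-c)].$$

For $x\ge y_0$ write $(x-s')_+=r(x)(x-y_0)$ with $r(y_0)=0$. The function $r$ is nondecreasing. Since $E[(\mathbf y-y_0)(\mathbf y-c)]=\sigma^2(\mathbf y)-bB_3=0$, we get

$$E[(\mathbf y-s')_+(\mathbf y-c)]=E[(r(\mathbf y)-r(c))(\mathbf y-y_0)(\mathbf y-c)]\ge0 .$$

Hence $E\varphi_s(\mathbf z)\le E\varphi_s(\mathbf y)\le E\varphi_s(\mathbf w)$.

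Suppose $s<z_0$. For all $x$,

$$\varphi_s(x)\ge\varphi_{z_0}(x)+2(z_0-s)(x-z_0)+(z_0-s)^2,$$

with equality for $x\ge z_0$. Average this over $\mathbf w$ and over $\mathbf z$. The claim follows from the case $s=z_0$ and the equality of the means. □

To compare the benchmarks with $\Delta$, put $o_i=v_i/(1-v_i)$ and

$$c_1=o_1o_2,\qquad c_2=\frac{v_1}{1-v_2},\qquad c_3=\frac{2\sqrt{o_1o_2}}{1+\sqrt{o_1o_2}}.\tag{7}$$

For equal weights these are $1/(m-1)^2$, $1/(m-1)$ and $2/m$.

**Lemma 2** *The infimum of $B_k/\Delta$ over nonconstant vectors is $c_k$.*

*Proof* Let client $i$ be worst-off and client $j$ best-off in $\mathbf y$. Then $i\ne j$ and $p\ge v_j$.

By (1), $v_i\Delta=L_{\mathbf y}(v_i)\le b(1-v_i)$. So $B_1\ge o_jb\ge o_io_j\Delta\ge c_1\Delta$.

By (2) and concavity, $D\ge L_{\mathbf y}(v_i)=v_i\Delta$. So $B_2\ge v_i\Delta/(1-v_j)$. The fraction $v_i/(1-v_j)$ increases in both weights, and $v_1(1-v_1)\le v_2(1-v_2)$. Its minimum over $i\neq j$ is therefore $c_2$.

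Both bounds are approached by $\mathbf y=\mathbf e_1-\varepsilon\mathbf e_2$ as $\varepsilon\downarrow0$. Indeed $p=v_2$, while $b\to v_1$, $\Delta\to1-v_1$ and $D\to v_1(1-v_1)$.

For $k=3$ put $\gamma=\sqrt{o_io_j}$ and $\boldsymbol\xi=(\sqrt{o_i}/v_i)\mathbf e_i-(\sqrt{o_j}/v_j)\mathbf e_j$. Then $\sigma^2(\boldsymbol\xi)=2+2\gamma$, and the covariance of $\boldsymbol\xi$ and $\mathbf y$ is $\sqrt{o_i}\,\Delta+\sqrt{o_j}\,b$. The Cauchy–Schwarz inequality gives

$$(2+2\gamma)\,\sigma^2(\mathbf y)\ge(\sqrt{o_i}\,\Delta+\sqrt{o_j}\,b)^2\ge4\gamma\,\Delta b .$$

Thus $B_3/\Delta\ge2\gamma/(1+\gamma)\ge c_3$. Equality holds for $i=1$, $j=2$ and $\mathbf y=\boldsymbol\xi$, where $\sqrt{o_1}\,\Delta=\sqrt{o_2}\,b=1+\gamma$. □

We also need the weighted form of a standard decomposition of weak majorization (cf. Marshall and Olkin 1979, Chap. 5).

**Lemma 3** *If $\mathbf y\preceq_e\mathbf w$, then for some $s$ the vector $\mathbf u$ with $u_i=\max\{y_i,s\}$ satisfies $\mu(\mathbf u)=\mu(\mathbf w)$ and $\mathbf u\sqsubseteq_1\mathbf w$.*

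*Proof* By continuity, some $s\ge\min_iy_i$ makes the means equal. Let $\beta_0$ be the weight of the clients with $y_i>s$. On $[0,\beta_0]$ we have $F_{\mathbf u}=F_{\mathbf y}\le F_{\mathbf w}$. On $[\beta_0,1]$ the function $F_{\mathbf u}$ is affine, $F_{\mathbf w}$ is concave, and they agree at 1. Hence $F_{\mathbf u}\le F_{\mathbf w}$ throughout. □

## 4 Consistency results

Define the *contraction rate* of an inequality measure by

$$K(\varrho)=\sup\Big\{\frac{\varrho(\mathbf y)-\varrho(t\mathbf y)}{(1-t)\Delta(\mathbf y)}:\ \mathbf y\text{ nonconstant},\ 0\le t<1\Big\}\in(0,\infty].\tag{8}$$

Define $K_k(\varrho)$ in the same way with $B_k$ in place of $\Delta$. For a positively homogeneous measure these are just $\sup\varrho/\Delta$ and $\sup\varrho/B_k$. In that case $K(\varrho)\le1$ is the $\Delta$-boundedness condition of Ogryczak (2009). We use the convention $1/\infty=0$.

**Theorem 1** *Let $\varrho$ be an inequality measure.*

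(i) *$\varrho$ is $\alpha$-consistent for some $\alpha>0$ if and only if $\varrho\in\mathcal P_1$ and $K(\varrho)<\infty$.*

(ii) *If $\varrho\in\mathcal P_k$, where $k\in\{1,2,3\}$, then*

$$\frac{c_k}{K(\varrho)}\ \le\ \frac1{K_k(\varrho)}\ \le\ \alpha^*(\varrho)\ \le\ \frac1{K(\varrho)}.\tag{9}$$

(iii) *If $\varrho\in\mathcal P_1$ is convex in each outcome separately, then $\alpha^*(\varrho)=1/K(\varrho)$ and $K(\varrho)=\sup\varrho/\Delta$.*

(iv) *For $0<\alpha<\alpha^*(\varrho)$, the $\alpha$-consistency is strong if and only if $\varrho$ is strict.*

*Proof* Suppose that $\varrho$ is $\alpha$-consistent. If $\mathbf y\sqsubseteq_1\mathbf w$, translate $\mathbf w$ so that the means agree. Then $\mathbf y\preceq_e\mathbf w$, and (3) gives $\varrho(\mathbf y)\le\varrho(\mathbf w)$. So $\varrho\in\mathcal P_1$.

Next, $\mathbf y\le t\mathbf y+(1-t)(\max_iy_i)\mathbf e$ for $0\le t<1$, and the two means differ by $(1-t)\Delta(\mathbf y)$. By (3),

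$$\alpha(\varrho(\mathbf y)-\varrho(t\mathbf y))\le(1-t)\Delta(\mathbf y),$$

so $\alpha K(\varrho)\le1$. This proves the necessity in (i) and the last inequality in (9).

Now let $\varrho\in\mathcal P_k$ with $K_k(\varrho)<\infty$. Take $\mathbf y\preceq_e\mathbf w$ and put $d=\mu(\mathbf w)-\mu(\mathbf y)$. We claim that

$$\varrho(\mathbf y)-\varrho(\mathbf w)\le K_k(\varrho)\,d .\tag{10}$$

This is clear if $\mathbf y$ is constant. If $d=0$, it follows from $\mathbf y\sqsubseteq_1\mathbf w$. If $d\ge B_k(\mathbf y)$, the choice $t=0$ in the definition of $K_k$ gives $\varrho(\mathbf y)\le K_k(\varrho)B_k(\mathbf y)\le K_k(\varrho)d$. In the remaining case put $t=1-d/B_k(\mathbf y)$. Lemma 1 gives $\varrho(\mathbf w)\ge\varrho(t\mathbf y)$, and so

$$\varrho(\mathbf y)-\varrho(\mathbf w)\le\varrho(\mathbf y)-\varrho(t\mathbf y)\le K_k(\varrho)(1-t)B_k(\mathbf y)=K_k(\varrho)\,d .$$

Thus (10) holds, which is the middle inequality in (9). Lemma 2 gives $K_k(\varrho)\le K(\varrho)/c_k$. This completes (ii), and the case $k=1$ gives the sufficiency in (i).

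For (iii) put $K_0=\sup\varrho/\Delta$, so that $K_0\le K(\varrho)$. If $K_0=\infty$, the assertion follows from (9). Otherwise fix $\mathbf y$ and $i$. The convex function $f(s)=\varrho(\mathbf y-s\mathbf e_i)$ satisfies $f(s)\le K_0(\Delta(\mathbf y)+sv_i)$ for $s\ge0$. Its difference quotients at 0 are nondecreasing, so $f(s)-f(0)\le K_0v_is$. Hence $\mu+\varrho/K_0$ is nondecreasing in each outcome, and by Lemma 3 it is consistent. Therefore $1/K_0\le\alpha^*(\varrho)\le1/K(\varrho)\le1/K_0$.

For (iv), strictness is necessary by translation to equal means, as above. Conversely, let $\varrho$ be strict and $\mathbf y\prec_e\mathbf w$. If $d=0$, then $\varrho(\mathbf y)<\varrho(\mathbf w)$. If $d>0$, then $\alpha(\varrho(\mathbf y)-\varrho(\mathbf w))\le\alpha d/\alpha^*(\varrho)<d$. □

Parts (i) and (ii) are the main new assertions. For convex measures, part (iii) is known in substance (Rockafellar et al. 2006; Ogryczak 2009), and its proof is a one-variable form of their argument.

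The rate $K$ cannot be replaced in (i) by the plain bound $\varrho\le\Delta$. The measure $(\Delta+\lfloor\Delta\rfloor)/2$ lies in $\mathcal P_1$ and satisfies that bound, but its contraction rate is infinite. For homogeneous measures, on the other hand, the rate is always finite, and the bounds in (9) for $k=1$ need only the values of $\varrho$ at signed unit vectors.

**Corollary 1** *Let $\varrho\in\mathcal P_1$ be positively homogeneous. Then*

$$\frac1{K(\varrho)}=\frac{v_1}{\varrho(-\mathbf e_1)},\qquad\frac1{K_1(\varrho)}=\min_{i\ne j}\frac{v_i\,o_j}{\varrho(\mathbf e_i)} .$$

*In particular $\alpha^*(\varrho)>0$, and for equal weights*

$$\frac1{m(m-1)\,\varrho(\mathbf e_1)}\le\alpha^*(\varrho)\le\frac1{m\,\varrho(-\mathbf e_1)} .\tag{11}$$

*Proof* We have $L_{-\mathbf e_1}(\beta)=\min\{v_1\beta,(1-v_1)(1-\beta)\}$. Every $L_{\mathbf y}$ is affine on $[1-v_1,1]$, so (1) gives $L_{\mathbf y}\le(\Delta(\mathbf y)/v_1)L_{-\mathbf e_1}$. Hence $\varrho(\mathbf y)\le\Delta(\mathbf y)\varrho(-\mathbf e_1)/v_1$, with equality at $\mathbf y=-\mathbf e_1$.

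Let client $i$ be worst-off and client $j$ best-off in a nonconstant $\mathbf y$. We have $L_{\mathbf e_i}(\beta)=\min\{(1-v_i)\beta,v_i(1-\beta)\}$, and $L_{\mathbf y}$ is linear on $[0,v_i]$. So (1) gives $L_{\mathbf y}\le(b/v_i)L_{\mathbf e_i}$, and $\varrho(\mathbf y)\le b\,\varrho(\mathbf e_i)/v_i$. Since $B_1\ge o_jb$, we obtain $B_1(\mathbf y)/\varrho(\mathbf y)\ge v_io_j/\varrho(\mathbf e_i)$.

For the reverse inequality take any $i\ne j$ and $\mathbf y=\mathbf e_i-\varepsilon\mathbf e_j$. Then $L_{\mathbf y}=L_{\mathbf e_i}+\varepsilon L_{-\mathbf e_j}$, so $\varrho(\mathbf y)\ge\varrho(\mathbf e_i)$. Moreover $B_1(\mathbf y)\to v_io_j$ as $\varepsilon\downarrow0$. □

In Example 1 we have $\varrho(\mathbf e_1)=1/3$, so (11) gives $\alpha^*\ge1/2$. That example therefore attains the lower bound.

Theorems 5–8 of Ogryczak (2009), which concern disaggregated problems with equal weights, now follow. An impartial convex measure is Schur-convex, so part (iii) gives his Theorems 5 and 7. Strict $\Delta$-boundedness of $\alpha\varrho$, applied at $-\mathbf e_1$, gives $\alpha<\alpha^*$. Strict convexity on equally distributed outcomes makes $\varrho$ strict. Part (iv) then gives his Theorems 6 and 8.

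The endpoint $\alpha=\alpha^*$ must be left out of (iv). For ten equally weighted clients $\alpha^*(\sigma)=1/3$, and $\mu+\sigma/3$ equals 10 at both $(0,10,\dots,10)$ and $(10,\dots,10)$. So this endpoint should also be excluded from the strong consistency statement in Corollary 7 of that paper.

The constants $c_k$ become small when there are many clients. With transfer sensitivity, bounds by $D$ or $\sigma$ give better coefficients, and the structure of a location problem can improve them further.

**Corollary 2** *Let $\varrho$ be positively homogeneous. Let $A\subseteq R^m$ be a set whose nonconstant vectors all satisfy $p(\mathbf y)\ge p_0$, where $0<p_0<1$. Then (3) holds for all $\mathbf y,\mathbf w\in A$*

1. *with $\alpha=1/(1-p_0)$, if $\varrho\in\mathcal P_2$ and $\varrho\le D$;*
2. *with $\alpha=\sqrt{p_0/(1-p_0)}$, if $\varrho\in\mathcal P_3$ and $\varrho\le\sigma$.*

*Proof* For a homogeneous measure and nonconstant $\mathbf y$, the proof of (10) gives $\varrho(\mathbf y)-\varrho(\mathbf w)\le d\,\varrho(\mathbf y)/B_k(\mathbf y)$. In case 1, $B_2/\varrho\ge1/(1-p)$. In case 2, $B_3/\varrho\ge\sigma/b$. The covariance of $\mathbf y$ with the indicator of its best-off clients is $-pb$, so the Cauchy–Schwarz inequality gives $\sigma/b\ge\sqrt{p/(1-p)}$. □

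The choice $A=R^m$, $p_0=v_1$ is always allowed. Thus in case 1 the coefficient $\alpha=1$ is consistent for every number of clients and all weights.

For a more specific case, let the weights be equal, let $n<m$ facilities be placed at distinct client sites, and let outcomes be distances to the nearest facility. At least $n$ outcomes are then zero, so we may take $p_0=n/m$. Even for the standard deviation itself, this raises the guaranteed coefficient from $1/\sqrt{m-1}$ to $\sqrt{n/(m-n)}$.

We next show that the lower bound $1/K_k$ is exact in a strong sense. It is approached by arbitrarily small relative perturbations of any homogeneous measure in the class.

**Theorem 2** *Fix any client weights, $k\in\{1,2,3\}$, $0<\varepsilon<1$ and a positively homogeneous $\varrho_0\in\mathcal P_k$. Then*

$$\inf\{\alpha^*(\varrho):\ \varrho\in\mathcal P_k\text{ positively homogeneous},\ (1-\varepsilon)\varrho_0\le\varrho\le\varrho_0\}=\frac1{K_k(\varrho_0)} .$$

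*In particular, none of the constants $c_k$ in (9) can be increased.*

*Proof* If $\varrho\le\varrho_0$ and both are homogeneous, then $K_k(\varrho)\le K_k(\varrho_0)$. So the inequality "$\ge$" follows from Theorem 1.

For the converse fix a nonconstant $\mathbf y$, and let $p=p(\mathbf y)$ and $b=b(\mathbf y)$. Consider the homogeneous measures

$$h_1(\mathbf x)=L_{\mathbf x}(1-p),\qquad h_2=D,\qquad h_3=\sigma ,$$

where the number $p$ is held fixed. Each $h_k$ lies in $\mathcal P_k$. With $\lambda=\varrho_0(\mathbf y)/h_k(\mathbf y)$ define

$$\varrho=\max\{(1-\varepsilon)\varrho_0,\ \min\{\varrho_0,\lambda h_k\}\}.$$

This measure is admissible in the infimum, and $\varrho(\mathbf y)=\varrho_0(\mathbf y)$.

Let $\mathbf w_s$ arise from $\mathbf y$ by adding a small $s>0$ to the outcome of every best-off client. Then $\mathbf y\le\mathbf w_s$ and $\mu(\mathbf w_s)=\mu(\mathbf y)+ps$. With $\ell$ as in (5),

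$$L_{\mathbf w_s}=L_{\mathbf y}-ps\,\ell,\qquad\sigma^2(\mathbf w_s)=\sigma^2(\mathbf y)-2psb+p(1-p)s^2 .$$

In each of the three cases this gives

$$h_k(\mathbf w_s)=h_k(\mathbf y)\Big(1-\frac{ps}{B_k(\mathbf y)}\Big)+O(s^2).$$

Since $L_{\mathbf w_s}\le L_{\mathbf y}$, we have $\varrho_0(\mathbf w_s)\le\varrho_0(\mathbf y)$. Also $\lambda h_k(\mathbf w_s)\to\varrho_0(\mathbf y)$ as $s\downarrow0$. So for small $s$ we get $\varrho(\mathbf w_s)\le\lambda h_k(\mathbf w_s)$. If $\varrho$ is $\alpha$-consistent, then

$$ps\ge\alpha(\varrho(\mathbf y)-\varrho(\mathbf w_s))\ge\alpha\,\varrho_0(\mathbf y)\frac{ps}{B_k(\mathbf y)}-O(s^2).$$

Letting $s\downarrow0$ gives $\alpha^*(\varrho)\le B_k(\mathbf y)/\varrho_0(\mathbf y)$. Taking the infimum over $\mathbf y$ proves the equality.

Finally take $\varrho_0=\Delta$. The infimum is $c_k$ by Lemma 2, and every admissible measure has $K(\varrho)\le1$. So $c_k$ cannot be increased. □

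Table 1 collects the resulting exact coefficients. The convex column comes from Theorem 1(iii) and Corollary 1. The other entries come from Theorem 2 with Lemma 2 and Corollaries 1 and 2. Within $\mathcal P_2$ for the bound $D$, and within $\mathcal P_3$ for the bound $\sigma$, giving up convexity costs nothing.

**Table 1** The largest $\alpha$ that is consistent for all positively homogeneous measures of a class with a given upper bound, for $m$ equally weighted clients. A dash marks a case not determined here.

| Bound | Convex, in $\mathcal P_1$ | $\mathcal P_1$ | $\mathcal P_2$ | $\mathcal P_3$ |
|---|---|---|---|---|
| $\varrho\le\Delta$ | $1$ | $1/(m-1)^2$ | $1/(m-1)$ | $2/m$ |
| $\varrho\le D$ | $m/(m-1)$ | $m/(m-1)^2$ | $m/(m-1)$ | – |
| $\varrho\le\sigma$ | $1/\sqrt{m-1}$ | $1/(m-1)^{3/2}$ | – | $1/\sqrt{m-1}$ |

The coefficient $\alpha^*$ also governs nonlinear trade-offs. Han et al. (2024, Theorem 1) characterize these by a Lipschitz condition, for convex homogeneous deviation measures on atomless spaces. For finitely many clients their characterization holds without convexity.

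**Corollary 3** *Let $\varrho\in\mathcal P_1$ be positively homogeneous, and let $g:[0,\infty)\to R$ be nondecreasing. The criterion $\mu+g(\varrho)$ is nondecreasing with respect to $\preceq_e$ if and only if $g$ is Lipschitz with constant $\alpha^*(\varrho)$.*

*Proof* For sufficiency let $\mathbf y\preceq_e\mathbf w$. Only the case $\varrho(\mathbf y)>\varrho(\mathbf w)$ needs checking, and there

$$g(\varrho(\mathbf y))-g(\varrho(\mathbf w))\le\alpha^*(\varrho(\mathbf y)-\varrho(\mathbf w))\le\mu(\mathbf w)-\mu(\mathbf y).$$

For necessity, note first that $\varrho$ is continuous. Indeed $\alpha^*>0$, and $\mu+\alpha^*\varrho$ is monotone and translation equivariant, hence Lipschitz in the maximum norm.

Fix $\alpha>\alpha^*$. Applying Lemma 3 to a pair that violates (3), we find a nonconstant $\mathbf x$ and a vector $\mathbf u=(\max\{x_i,s\})_i$ such that $\mu+\alpha\varrho$ is smaller at $\mathbf u$ than at $\mathbf x$. The segment from $\mathbf x$ to $\mathbf u$ is componentwise nondecreasing, and its points other than $\mathbf u$ are nonconstant. Shorten it slightly, so that the strict decrease persists and $\varrho$ is bounded away from zero on it. Then divide it into small pieces. The criterion $\mu+\alpha\varrho$ decreases on at least one piece. This yields pairs $\mathbf y\le\mathbf w$ with

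$$\mu(\mathbf w)-\mu(\mathbf y)<\alpha(\varrho(\mathbf y)-\varrho(\mathbf w))$$

and with $\theta=\varrho(\mathbf w)/\varrho(\mathbf y)<1$ arbitrarily close to 1.

Scaling such a pair by $r/\varrho(\mathbf y)$ shows that $g(r)-g(\theta r)\le\alpha(r-\theta r)$ for every $r>0$. Given $r>r'>0$, let $N$ be the least integer with $\theta^Nr\le r'$. Summing the inequality over $r,\theta r,\dots,\theta^{N-1}r$ gives

$$g(r)-g(r')\le\alpha(r-\theta^Nr)\le\alpha(r-\theta r').$$

Let $\theta\uparrow1$ and then $\alpha\downarrow\alpha^*$. This proves the Lipschitz bound on $(0,\infty)$. Comparing any $\mathbf y$ with $(\max_iy_i)\mathbf e$ gives $g(\varrho(\mathbf y))-g(0)\le\Delta(\mathbf y)$. Hence $g$ is continuous at 0, and the bound extends to $[0,\infty)$. □

## 5 Concluding remarks

For a finite set of clients, the existence of a consistent trade-off between the mean and a translation invariant inequality measure does not depend on convexity. It requires exactly the weak principle of transfers and a finite contraction rate. What convexity affects is the size of the coefficient. For $m$ equally weighted clients, dropping it can reduce the coefficient by a factor arbitrarily close to $(m-1)^2$, and by no more. Either form of transfer sensitivity makes this loss linear in $m$. Positional transfer sensitivity also gives a guarantee independent of $m$ for homogeneous measures bounded by the Gini mean difference.

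The bounds are optimal over classes of measures, and an individual nonconvex measure may admit a larger coefficient than the lower bound in (9). We have not treated measures that lack translation invariance, such as relative indices. Nor have we considered algorithms for the resulting location models, whose objectives may now be nonconvex.
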